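\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\title{Characterizing Piecewise Linear Wreath-Equivariant Maps\\
at Every Non-Siamese Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sverdlov, Springer and Dym showed that a linear map on $k$ unaligned symmetric elements, equivariant to the wreath product $G\wr S_k$, is a Siamese map plus a non-Siamese term that pools and broadcasts. This paper extends their characterization from linear maps to all continuous piecewise linear maps, and from one layer to any number of layers. For every finite group $G$ and every $T$, we give a necessary and sufficient condition for an equivariant map to be computed exactly by a ReLU network, of any size, with $T$ non-Siamese layers. Along each Laurent polynomial curve, every output must be a linear function of its own input and of an explicit list of partial sums.

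The main step is a local-to-global principle: a network that can compute each affine piece of a map needs no additional non-Siamese layer to choose among the pieces. It follows that the least number of non-Siamese layers for a given map is computable. The condition can also be checked by hand. For example, the hinge ranking score of $k\ge3$ numbers needs exactly $\lceil k/2\rceil$ such layers on a large cube.
\end{abstract}

\section{Introduction}

Equivariant neural networks usually alternate linear equivariant layers with a fixed activation, most often ReLU. Much of their theory therefore starts from a list of the linear layers. The network itself, however, is piecewise linear. The list does not say which piecewise linear maps can be assembled from the layers, or how many layers a given map requires.

We study both questions for sets of unaligned symmetric elements. The input is a tuple $(v_1,\ldots,v_k)$ of vectors in a representation $V$ of a finite group $G$. The wreath product $G\wr S_k$ transforms the entries independently and permutes them. The main theorem of Sverdlov, Springer and Dym \cite[Theorem 5.2]{SSD} describes the \emph{linear} equivariant maps. The $i$-th output is a Siamese term $\hat Lv_i$ plus a non-Siamese term built from the sums $\sum_j\langle v_j,e\rangle$, where $e$ is fixed by $G$. In a network, these sums are the only way for the entries to interact.

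In this paper we characterize the \emph{piecewise linear} equivariant maps, according to the number of non-Siamese layers they need. To a curve $v=v(\eps)$ of inputs we attach spaces $\Y_0(v)\subseteq\Y_1(v)\subseteq\cdots$, by a finite procedure similar to Gram--Schmidt. Modulo $\Y_t(v)$, the generators of $\Y_{t+1}(v)$ are again sums of inner products. Now a sum may run over only some of the entries, and the directions need not be fixed by $G$. We prove that $T$ non-Siamese layers suffice for a map $F$ if and only if, along every curve,
\[
F(v)_i=(\text{a linear function of }v_i)+(\text{a vector with coordinates in }\Y_T(v)).
\]

The harder direction is sufficiency. The condition sees one affine piece of $F$ at a time. A network must also determine which piece applies, and it has no spare layer for this. We overcome the difficulty by showing that inputs on which all pooled features agree can be joined, up to symmetry, by a path that keeps these features constant. Our results are as follows.
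\begin{itemize}
\item We list all features that a non-Siamese layer can pool along a curve after an arbitrary piecewise linear Siamese map (Theorem~\ref{thm:one}).
\item For every $T$, we characterize the maps computed with $T$ non-Siamese layers, on the whole space (Theorem~\ref{thm:main}) and on compact sets (Theorem~\ref{thm:local}).
\item We show that the least such $T$ is finite and computable for every equivariant piecewise linear map (Corollary~\ref{cor:all}), and we determine it in examples.
\end{itemize}

\section{Related work}

\paragraph{Linear Layers for Sets of Symmetric Elements.}
For trivial $G$, the linear layers are those of DeepSets \cite{Zaheer}. Wreath products of transitive permutation actions were treated in \cite{Maron,Wang}, and arbitrary representations of finite groups in \cite{SSD}. We use that theorem to describe each linear layer of a network.

\paragraph{Approximation.}
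For trivial $G$, one non-Siamese layer suffices to approximate every continuous equivariant map on a compact set \cite{Segol}. Recent work gives universality theorems for general permutation groups \cite{Pacini}, approximation rates \cite{Siegel}, and lower bounds on the pooled dimension \cite{Syed}. Our subject is the class of maps that the networks compute exactly.

\paragraph{Piecewise Linear Equivariant Maps.}
Amir et al.\ \cite{Amir} showed that a single sum of piecewise linear features is not injective on multisets. Reshef and Dym \cite{Reshef} extended this to Janossy pooling. They also showed that a single sum can be injective on a compact set of multisets without repeated points. These are the closest results to ours. They give an obstruction and a sufficient condition for one pooling step. Sorting gives piecewise linear invariants through which all Lipschitz invariants factor \cite{Balan}, but it is not a linear layer. Piecewise linear maps between representations are studied in \cite{Gibson,Aiello}. We know of no earlier necessary and sufficient condition for a given map to be computed with a given number of pooling steps.

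\paragraph{Tools.}
Several of our tools are classical. These are the lexicographic description of ordered vector spaces \cite{Hausner}, the use of orthonormal sequences to index germs of piecewise linear functions \cite{Panti}, and iterated directional derivatives \cite{Nesterov}. Passing from pairs of germs to a global formula by compactness follows Madden's approach to the Pierce--Birkhoff conjecture \cite{Madden}. Lemma~\ref{lem:factor} combines a comparison argument from \cite{FSW} with McShane's extension formula \cite{McShane}.

\section{Preliminaries}

Throughout, $G$ is a finite group and $k\ge2$. Representations are real and finite dimensional, and each carries an invariant inner product. The group $G\wr S_k$ acts on $V^k$ by
\[
((g_1,\ldots,g_k),\tau)\cdot v=(g_1v_{\tau^{-1}(1)},\ldots,g_kv_{\tau^{-1}(k)}).
\]
A map $V^k\to W^k$ is \emph{equivariant} if it commutes with this action. Let $e_1,\ldots,e_s$ be a basis of the $G$-fixed vectors of a representation $U$. By \cite[Theorem 5.2]{SSD}, the linear equivariant maps $U^k\to U^k$ are exactly the maps
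\begin{equation}\label{eq:linear}
L(u)_i=\hat Lu_i+\sum_{p,q=1}^s a_{pq}\Big(\sum_{j=1}^k\langle u_j,e_p\rangle\Big)e_q,
\end{equation}
where $\hat L:U\to U$ is linear and $G$-equivariant, and $a_{pq}\in\RR$.

\paragraph{Piecewise linear maps.}
A continuous map is \emph{piecewise linear} (CPwL) if it is affine on each of finitely many polyhedra covering its domain. Equivalently, each coordinate is a maximum of minima of finitely many affine functions \cite{Ovchinnikov}. The CPwL maps are exactly the maps computed by ReLU networks \cite{Arora}.

We call the map \emph{conic} if the affine functions can be taken linear. Conic maps are closed under linear combinations and composition. Multiplying all constant terms by a new variable $\lambda$ turns a CPwL map $h$ into a conic map $\tilde h$, with $\tilde h(x,\lambda)=\lambda h(x/\lambda)$ for $\lambda>0$. A set is \emph{semilinear} if it is a finite Boolean combination of affine half-spaces.

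\paragraph{Networks.}
A \emph{Siamese map} applies one $G$-equivariant CPwL map, between any two representations, to each of the $k$ entries. Let $\N_T$ be the class of compositions
\[
\Phi_T\circ L_T\circ\Phi_{T-1}\circ\cdots\circ L_1\circ\Phi_0,
\]
where the $\Phi_t$ are Siamese and the $L_t$ have the form \eqref{eq:linear}.

If a ReLU network $N$ computes a $G$-equivariant map, so does $|G|^{-1}\sum_g gN(g^{-1}u)$. The latter is an equivariant ReLU network whose hidden spaces are sums of regular representations. Thus $\N_T$ is the class computed by equivariant ReLU networks with hidden spaces of the form $U^k$, of any width and depth, in which at most $T$ linear layers are non-Siamese.

An \emph{encoder of depth $T$} is a map $y=(y_0,\ldots,y_T)$ on $V^k\times\RR$ of the form
\[
y_0=\lambda,\qquad y_t=\sum_{j=1}^k\phi_t(v_j,y_0,\ldots,y_{t-1}),
\]
where each $\phi_t$ is vector valued, conic, and $G$-invariant in its first argument. We write $y(v)$ for $y(v,1)$. Finitely many encoders of depth $T$ can be concatenated into one.

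\begin{lemma}\label{lem:normal}
A map $F:V^k\to W^k$ is in $\N_T$ if and only if $F(v)_i=\rho(v_i,y(v))$ for all $i$, where $y$ is an encoder of depth $T$, and $\rho$ is CPwL and $G$-equivariant in its first argument.
\end{lemma}
\begin{proof}
By \eqref{eq:linear} and induction, the $i$-th entry after $L_t$ is an equivariant CPwL function, independent of $i$, of $v_i$ and the sums pooled so far. The next sums therefore have the form $\sum_j\phi(v_j,\text{earlier sums})$, with $\phi$ invariant and CPwL. Replacing $\phi$ by the $G$-average of $\tilde\phi$ gives an encoder.

Conversely, let the $i$-th entry store $v_i$, $y_0,\ldots,y_{t-1}$ and $\phi_t(v_i,y_0,\ldots,y_{t-1})$. Since $G$ acts trivially on the last component, a layer \eqref{eq:linear} can replace it by its sum over $i$.
\end{proof}

\paragraph{Curves.}
A \emph{curve} in a vector space is a Laurent polynomial $x(\eps)=\sum_m\eps^mx_m$. Statements about curves refer to all sufficiently small $\eps>0$. The \emph{order} of a nonzero curve is its least exponent. A nonzero scalar curve has the sign of its lowest coefficient. Hence a CPwL map agrees along any curve with one of its affine pieces, and so it takes curves to curves.

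\section{Computing non-Siamese features}

We first determine what one layer can pool along a curve, given the quantities pooled before it.

\subsection{Expanding a curve}

Fix a finite dimensional space $\Y$ of scalar curves, representing the earlier pooled quantities. Let $b=(b_1,\ldots,b_r)$ be its reduced echelon basis. That is, the $b_q$ have orders $o_1<\cdots<o_r$, and the coefficient of $\eps^{o_q}$ is $1$ in $b_q$ and $0$ in the other basis elements. Let $f_1,\ldots,f_r$ be the standard basis of $\RR^r$, on which $G$ acts trivially.

Given a curve $u$ in $V$, we produce a sequence of \emph{letters} in $V\oplus\RR^r$, each with a scalar curve as its \emph{weight}. Start with the remainder $R=u$, and scan the exponents $m$ in increasing order. At step $m$, let $c\in V$ be the coefficient of $\eps^m$ in $R$.
\begin{enumerate}
\item If $m=o_q$, record the \emph{old} letter $(c,f_q)$ with weight $b_q$, even if $c=0$. Replace $R$ by $R-b_qc$.
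\item Otherwise, if $c\ne0$, put $\hat c=c/\|c\|$ and record the \emph{new} letter $(\hat c,0)$ with weight $\alpha=\langle\hat c,R\rangle$. Replace $R$ by $R-\alpha\hat c$.
\end{enumerate}
After step $m$, the remainder has no exponent $\le m$. Its coordinates, and all the weights, stay in the span of $\Y$ and the coordinates of $u$. So only finitely many exponents need to be scanned, and at the end $R=0$. The letters $z_l$ and weights $\alpha_l$ satisfy
\begin{equation}\label{eq:expand}
(u,b)=\alpha_1z_1+\cdots+\alpha_Lz_L,
\end{equation}
and the weights are positive with strictly increasing orders. We call $(z_1,\ldots,z_L)$ the \emph{word} of $u$. The curve $gu$ has the word $(gz_1,\ldots,gz_L)$ and the same weights.

\subsection{One layer}

A \emph{node} is the $G$-orbit of a nonempty prefix of a word. The word $(z_1,\ldots,z_L)$ \emph{visits} the nodes $P_l=G\cdot(z_1,\ldots,z_l)$, with weight $\alpha_l$ at $P_l$. For a tuple $v$ of curves in $V$, the \emph{mass} $M_v(P)$ is the sum of the weights at $P$ of all entries whose words visit $P$. Since weights are positive, $M_v(P)\ne0$ exactly when $P$ is visited.

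The masses play the role of the sums $\sum_j\langle u_j,e_p\rangle$ in \eqref{eq:linear}.

\begin{theorem}\label{thm:one}
To every $G$-invariant conic function $\psi:V\oplus\RR^r\to\RR$ one can attach real numbers $\psi[P]$, one for each node, with the following properties.
\begin{enumerate}
\item[(a)] For each word $(z_1,\ldots,z_L)$, with nodes $P_1,\ldots,P_L$, there is $\delta>0$ such that $\psi(\sum_la_lz_l)=\sum_la_l\psi[P_l]$ for all real $a_l\ge0$ satisfying $a_{l+1}\le\delta a_l$. In particular, for every tuple $v$ of curves,
\begin{equation}\label{eq:mass}
\sum_j\psi(v_j,b)=\sum_P\psi[P]\,M_v(P).
\end{equation}
\item[(b)] By a suitable choice of $\psi$, the numbers $\psi[P]$ can be prescribed arbitrarily on any finite set of nodes.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:one} contains the proof.

\subsection{Several layers}

For a curve $v$ in $V^k$, define
\[
\Y_0(v)=\RR,\qquad
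\Y_{t+1}(v)=\spn\{\text{masses of $v$ relative to }\Y_t(v)\}.
\]
A visited node that ends in the $q$-th old letter has as its mass a positive integer multiple of $b_q$. Therefore $\Y_t(v)\subseteq\Y_{t+1}(v)$. All these spaces lie in the span of $1$ and the coordinates of $v$.

\begin{corollary}\label{cor:enc}
Let $v$ be a curve in $V^k$. For every encoder $y$ of depth $t$, the coordinates of $y(v)$ lie in $\Y_t(v)$. For some encoder of depth $t$, they span it.
\end{corollary}
\begin{proof}
Both claims hold for $t=0$. Let $b$ be the basis of $\Y_t(v)$. If the coordinates of $y_0,\ldots,y_t$ lie in $\Y_t(v)$, they are linear functions of $b$. Then each coordinate of $y_{t+1}$ has the form \eqref{eq:mass}, so it lies in $\Y_{t+1}(v)$. If they span $\Y_t(v)$, then $b$ is a linear function of them, so any sum \eqref{eq:mass} can serve as a coordinate of $y_{t+1}$. By Theorem~\ref{thm:one}(b), every mass is such a sum.
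\end{proof}

\paragraph{Example.}
Fix a unit vector $e\in V$ and an integer $q\ge1$. Consider the curve
\begin{equation}\label{eq:test}
v_j=\big((j\bmod q)+\eps^j\big)e,\qquad j=1,\ldots,k.
\end{equation}
Put $\tau_j=\eps^j+\eps^{j+q}+\eps^{j+2q}+\cdots$, omitting all exponents above $k$. We claim that
\[
\Y_t(v)=\spn\{1,\tau_1,\ldots,\tau_{qt}\}.
\]
This is clear for $t=0$. Assume it for $t$, so that the basis has orders $0,\ldots,\min(qt,k)$. For $j>qt$, the word of $v_j$ starts with $((j\bmod q)e,f_1)$. It continues with old letters having $c=0$, and ends with the new letter $(e,0)$, of weight $\eps^j$. No entry with $j\le qt$ visits these final nodes, because such an entry has $c=e$ at exponent $j$. Their masses are thus the nonzero curves among $\tau_{qt+1},\ldots,\tau_{q(t+1)}$. For $j\le qt$, all weights of $v_j$ lie in $\spn\{1,\tau_1,\ldots,\tau_{q(t+1)}\}$, since $\eps^j=\tau_j-\tau_{j+q}$. This proves the claim. As a result,
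\begin{equation}\label{eq:tie}
\text{if $j\ge1$ and $qt<j+q\le k$, then $\eps^j$ and $\eps^{j+q}$ have equal coefficients throughout $\Y_t(v)$.}
\end{equation}

\section{Piecewise linear maps on unaligned symmetric elements}

We can now state the characterization. Formula \eqref{eq:form} is the piecewise linear counterpart of \eqref{eq:linear}.

\begin{theorem}\label{thm:main}
Let $V,W$ be real representations of a finite group $G$, and let $F:V^k\to W^k$ be CPwL and equivariant. For every $T\ge0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $F\in\N_T$.
\item[(ii)] For every curve $v$ in $V^k$ and every $i$, there are a linear map $\hat L:V\to W$, finitely many $\eta_p\in\Y_T(v)$, and vectors $w_p\in W$, such that
\begin{equation}\label{eq:form}
F(v)_i=\hat Lv_i+\sum_p\eta_pw_p.
\end{equation}
\item[(iii)] There are an encoder $y$ of depth $T$ and a finite set $\mathcal A$ of linear maps such that, at each point $v\in V^k$, we have $F(v)_1=A(v_1,y(v))$ for some $A\in\mathcal A$.
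\end{enumerate}
In (ii), it suffices to consider curves with exponents in $[-n,n]$, where $n=k\dim V$.
\end{theorem}

The proof rests on the next lemma, which is proved in Appendix~\ref{app:wreath}. It also uses two general facts from Appendix~\ref{app:general}.

\begin{lemma}\label{lem:fibre}
Let $v,v'$ be $m$-tuples of curves in $V$ with the same masses relative to $\Y$. Then there are $m$-tuples of curves $w,w'$, related by an element of $G\wr S_m$, with the following property. For every invariant conic $\psi$ and all small $\eps$, the function $u\mapsto\sum_j\psi(u_j,b(\eps))$ is constant on each of the segments $[v(\eps),w(\eps)]$ and $[v'(\eps),w'(\eps)]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i)$\Rightarrow$(ii).} Write $F(v)_i=\rho(v_i,y(v))$ by Lemma~\ref{lem:normal}. Along a curve, $\rho$ agrees with an affine map. Now apply Corollary~\ref{cor:enc}, recalling that $1\in\Y_T(v)$.

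\emph{(ii)$\Rightarrow$(iii).} For an encoder $y$ of depth $T$ and a linear map $A$, consider the semilinear set
\[
Z(y,A)=\{v\in V^k:\ F(v)_1\ne A(v_1,y(v))\}.
\]
Suppose that all finite intersections of these sets are nonempty. Lemma~\ref{lem:curve} then gives a curve, with exponents in $[-n,n]$, that lies in each of them. But by (ii) and Corollary~\ref{cor:enc}, some pair $(y,A)$ satisfies $F(v)_1=A(v_1,y(v))$ along this curve. So some finite intersection is empty. Concatenating the encoders involved gives (iii).

\emph{(iii)$\Rightarrow$(i).} Let $y^*$ be the encoder in (iii). By homogeneity, for $\lambda>0$ the map $\tilde F(\cdot,\lambda)$ is equivariant and
\[
\tilde F(v,\lambda)_1\in\{A(v_1,y^*(v,\lambda)):A\in\mathcal A\}.
\]
Both properties extend to $\lambda=0$ by continuity. A continuous map with finitely many values on a segment is constant. Hence
\begin{equation}\label{eq:segment}
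\text{$\tilde F_1$ is constant on each segment in $V^k\times[0,\infty)$ on which $(v_1,y^*)$ is constant.}
\end{equation}

For an encoder $y$ of depth $T$, let $B(y)$ be the semilinear set of triples $(v,v',\lambda)$ satisfying
\[
\lambda\ge0,\qquad v_1=v_1',\qquad y(v,\lambda)=y(v',\lambda),\qquad
\tilde F(v,\lambda)_1\ne\tilde F(v',\lambda)_1.
\]
We claim that some $B(y)$ is empty. For $T=0$ this follows from \eqref{eq:segment}, so let $T\ge1$ and suppose otherwise. Concatenating encoders intersects the sets $B(y)$. Thus Lemma~\ref{lem:curve} gives a curve $(v,v',\lambda)$ that lies in every $B(y)$.

Let $\bar y_t$ denote the curve $y_t^*(v,\lambda)=y_t^*(v',\lambda)$. Let $\Y$ be the span of the coordinates of $\bar y_0,\ldots,\bar y_{T-1}$, and let $b$ be its basis. Since $b$ is a linear function of these coordinates, any sum $\sum_j\psi(v_j,b)$ with $\psi$ invariant and conic is the last layer of an encoder of depth $T$. That encoder agrees on $v$ and $v'$. Cancelling the terms with $j=1$, we get
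\[
\sum_{j\ge2}\psi(v_j,b)=\sum_{j\ge2}\psi(v'_j,b)
\qquad\text{for all invariant conic }\psi.
\]
By Theorem~\ref{thm:one}, the tuples $(v_j)_{j\ge2}$ and $(v'_j)_{j\ge2}$ have the same masses. Apply Lemma~\ref{lem:fibre} to them, and complete the resulting tuples by setting $w_1=w'_1=v_1$.

Let $\phi_1,\ldots,\phi_T$ be the maps defining $y^*$. Each coordinate of $\phi_t(u,\bar y_0,\ldots,\bar y_{t-1})$ has the form $\psi(u,b)$. Fix $\eps$ small enough for these finitely many functions $\psi$. Induction on $t$ shows that $y_t^*(\cdot,\lambda)$ equals $\bar y_t$ on both segments $[v,w]$ and $[v',w']$. The tuples $w,w'$ are related by a group element that leaves the first entry untouched. So \eqref{eq:segment} and equivariance give
\[
\tilde F(v,\lambda)_1=\tilde F(w,\lambda)_1=\tilde F(w',\lambda)_1=\tilde F(v',\lambda)_1.
\]
This contradicts the choice of the curve and proves the claim.

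Take $y$ with $B(y)$ empty. Lemma~\ref{lem:factor}, applied on $V^k\times[0,\infty)$, gives a CPwL map $\rho$ with $F(v)_1=\rho(v_1,y(v))$. Replacing $v_1$ by $gv_1$ preserves $y(v)$ and multiplies $F(v)_1$ by $g$. Hence the identity still holds for the equivariant map $|G|^{-1}\sum_gg^{-1}\rho(g\,\cdot,\cdot)$ in place of $\rho$. Exchanging entries $1$ and $i$ gives $F(v)_i=\rho(v_i,y(v))$, and Lemma~\ref{lem:normal} yields (i).
\end{proof}

\paragraph{Compact sets.}
Curves with negative exponents describe the behavior of $F$ at infinity. On compact sets, only polynomial curves matter.

\begin{theorem}\label{thm:local}
Let $F$ be as in Theorem~\ref{thm:main}, let $T\ge1$, and let $\Omega\subseteq V^k$ be open and invariant. Then $F$ agrees on each compact subset of $\Omega$ with some member of $\N_T$ if and only if condition (ii) holds for all polynomial curves $v$ with $v(0)\in\Omega$.
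\end{theorem}

The proof is in Appendix~\ref{app:wreath}. To apply the two theorems, we bound the number of steps after which an entry lies in $\Y_t(v)$. A \emph{cluster} of a polynomial curve $v$ is a maximal set of indices $j$ whose points $v_j(0)$ lie in one $G$-orbit.

\begin{lemma}\label{lem:cluster}
Let $v$ be a curve in $V^k$. Let $J$ be $\{1,\ldots,k\}$, or a cluster if $v$ is polynomial.
\begin{enumerate}
\item[(a)] If $b$ is the basis of $\Y_t(v)$ and $\psi$ is invariant and conic, then $\sum_{j\in J}\psi(v_j,b)\in\Y_{t+1}(v)$.
\item[(b)] For every $j\in J$, the coordinates of $v_j$ lie in $\Y_{|J|}(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $v$ is polynomial, then $b_1=1$ and the first letter of $v_j$ is $(v_j(0),f_1)$. So no node is visited by two different clusters. In both cases, (a) follows from \eqref{eq:mass}.

For (b), put $m=|J|$ and let $\nu:V\to\RR$ be invariant and conic. Arrange the curves $\nu(v_j)$, $j\in J$, as $x_1\ge\cdots\ge x_m$, and put $s_a=x_1+\cdots+x_a$. By (a), $s_0,s_m\in\Y_1(v)$. Suppose that $s_a,s_{a'}\in\Y_t(v)$, with $a'-a\ge2$, and that no $s_c$ with $a<c<a'$ lies in $\Y_t(v)$. The mean $\mu=(s_{a'}-s_a)/(a'-a)$ lies in $\Y_t(v)$, and $x_c\ge\mu\ge x_{c+1}$ for some $a<c<a'$. By (a),
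\[
s_c=c\mu+\sum_{j\in J}\max\{0,\nu(v_j)-\mu\}\in\Y_{t+1}(v).
\]
So every step adds a partial sum until none is missing. Hence $\nu(v_j)\in\Y_m(v)$ for all $j\in J$.

Finally, expand $v_j$ relative to $\Y=0$. By Theorem~\ref{thm:one}, each of its weights equals $\nu(v_j)$ for some $\nu$. Now (b) follows from \eqref{eq:expand}.
\end{proof}

\begin{corollary}\label{cor:all}
Let $F:V^k\to W^k$ be CPwL and equivariant.
\begin{enumerate}
\item[(a)] If there are finitely many members of $\N_T$ such that $F$ agrees at each point with one of them, then $F\in\N_T$.
\item[(b)] $F\in\N_k$. Thus Siamese maps and the layers \eqref{eq:linear} generate all equivariant CPwL maps.
\item[(c)] There is an algorithm that computes the least $T$ with $F\in\N_T$, given rational matrices for the representations and a rational max--min formula for $F$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), write each network as in Lemma~\ref{lem:normal}. Concatenating the encoders and listing the affine pieces of the maps $\rho$ gives (iii), with constant terms absorbed by $y_0=1$. For (b), Lemma~\ref{lem:cluster} shows that $\Y_k(v)$ contains every affine function of $v$, so (ii) holds.

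For (c), use a rational invariant inner product. A curve with exponents in $[-n,n]$ has finitely many real coefficients. From them, one computes $\Y_T(v)$ and $F(v)$ and checks \eqref{eq:form} with a bounded number of arithmetic operations, square roots and sign tests. So (ii) is an explicit first-order sentence over the ordered field $\RR$, with rational coefficients. Such sentences are decidable \cite{Tarski}. Test $T=0,\ldots,k$.
\end{proof}

\paragraph{Examples.}
In the nonlinear examples below, the criterion gives matching upper and lower bounds without our having to design a network.

\begin{enumerate}
\item \textbf{Linear maps.} For a fixed vector $e$, the function $\langle\cdot,e\rangle$ is invariant and conic. So $\sum_j\langle v_j,e\rangle\in\Y_1(v)$ for every curve. Formula \eqref{eq:linear} is thus the instance of \eqref{eq:form} with $T=1$ in which one expression serves for all curves.

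\item \textbf{Hinge ranking scores.} Let $G$ be trivial, $V=W=\RR$, $k\ge3$, and
\[
F(x)_i=\sum_{j=1}^k\max\{0,\,x_j-x_i-1\}.
\]
On any cube $[-R,R]^k$ with $R>1$, this map needs exactly $N=\lceil k/2\rceil$ non-Siamese layers.

For the upper bound, take a polynomial curve $x$ and an index $i$. Let $I$ be the cluster of $i$, and let $J=\{j:x_j(0)=x_i(0)+1\}$. Any cluster $J'\ne J$ contributes either $0$ or $\sum_{j\in J'}(x_j-x_i-1)$ to $F(x)_i$. Both lie in $\Y_1(x)+\RR x_i$. By Lemma~\ref{lem:cluster}(b), the contribution of $J$ lies in $\Y_{|J|}(x)+\RR x_i$. It also lies in $\Y_{|I|+1}(x)$, by Lemma~\ref{lem:cluster}(a) and the fact that $x_i\in\Y_{|I|}(x)$. Since $|I|+|J|\le k$, we have $\min(|J|,|I|+1)\le N$, and Theorem~\ref{thm:local} applies.

For the lower bound, take the curve \eqref{eq:test} with $q=2$ and $e=1$, and let $i=2N-2$. Then $x_i=\eps^i$ and
\[
F(x)_i=\sum_{j<i,\ j\text{ odd}}(\eps^j-\eps^i).
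\]
The coefficients of $\eps^{2N-3}$ and $\eps^{2N-1}$ here are $1$ and $0$. By \eqref{eq:tie}, condition \eqref{eq:form} fails for $T=N-1$.

\item \textbf{Bounded repetition.} Let $\Omega_m$ be the open set of tuples in which no $G$-orbit contains more than $m$ entries. By Lemma~\ref{lem:cluster} and Theorem~\ref{thm:local}, every equivariant CPwL map is computed with $m$ non-Siamese layers on each compact subset of $\Omega_m$. The case of $m=1$ and trivial $G$ corresponds to the positive result of \cite{Reshef}.

The bound is sharp when $V\ne0$, $k\ge3$ and $2\le m\le k$. Let $\nu$ be an invariant polyhedral norm, and let $F(v)_i=\min_j\nu(v_j)$. Take $v_j=\eps^je$ for $j\le m$, and $v_j=je$ for $j>m$. The constant entries have only old letters, so \eqref{eq:tie} holds with $q=1$ and $m$ in place of $k$. Since $F(v)_i=\nu(e)\eps^m$, condition \eqref{eq:form} fails for $T=m-1$. Here we use $i=k$ if $m<k$, and $i=1$ if $m=k$.
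\end{enumerate}

\paragraph{Beyond $S_k$.}
The linear characterization in \cite{SSD} extends to $G\wr H$ for every transitive $H\le S_k$. The gluing property in Corollary~\ref{cor:all}(a) does not. Take $G$ trivial and $H=A_k$, with $k\ge4$. This group is $2$-transitive, so it has the same linear layers as $S_k$, and its networks are all $S_k$-equivariant. Consider the map whose entries all equal
\[
\operatorname{sign}\Big(\prod_{i<j}(x_i-x_j)\Big)\min_{i<j}|x_i-x_j|,
\]
an antisymmetric function of the kind used in \cite{DLM}. This map is CPwL and $A_k$-equivariant. By Corollary~\ref{cor:all}(b), it agrees at each point with one of two networks. It is not $S_k$-equivariant, so it is not a network.

\paragraph{Conclusion.}
We extended the description of linear wreath-equivariant layers to a description of the piecewise linear maps computed with any prescribed number of them. Our proof uses compactness and does not bound the size of the Siamese maps. Finding such a bound, and determining the complexity of computing the least number of non-Siamese layers, are natural next problems.

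\appendix

\section{Proof for non-Siamese features}\label{app:one}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
(a) Let $\psi$ be any scalar conic function, and let $p=(z_1,\ldots,z_L)$ be any sequence of vectors. We claim that there are $D_p\psi\in\RR^L$ and $\delta>0$ such that
\[
\psi\Big(\sum_la_lz_l\Big)=\sum_la_l(D_p\psi)_l
\qquad\text{whenever }a_l\ge0\text{ and }a_{l+1}\le\delta a_l.
\]
For linear $\psi$, take $D_p\psi=(\psi(z_1),\ldots,\psi(z_L))$. If $d\in\RR^L$ is lexicographically nonnegative, then $\sum_la_ld_l\ge0$ once $\delta$ is small. So the claim passes to maxima and minima, with $D_p$ given by the lexicographic maximum and minimum. This proves the claim.

The admissible vectors $a$ span $\RR^L$, so $D_p\psi$ is unique. It follows that $D_p\psi$ is linear in $\psi$, and that $D_p(\psi\circ g)=D_{gp}\psi$. Setting the last coefficients $a_l$ to zero shows that, for a prefix $p'$ of $p$, the vector $D_{p'}\psi$ is an initial part of $D_p\psi$. Let $\psi[p]$ be the last entry of $D_p\psi$. When $\psi$ is invariant, this number depends only on the orbit of $p$, which gives the first assertion. The weights in \eqref{eq:expand} are admissible for small $\eps$, and summing over $j$ gives \eqref{eq:mass}.

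(b) Let $p_0$ be a possibly empty prefix of a word. Suppose that it has $s$ old letters, and that its new letters span $U\subseteq V$. Put
\[
C=U^\perp\oplus\spn\{f_{s+1},\ldots,f_r\}.
\]
This space meets the span of $p_0$ only in $0$. Indeed, the coordinates $f_1,\ldots,f_s$ force the coefficients of the old letters to vanish, and $U\cap U^\perp=0$.

Once a new letter is recorded, the remainder is orthogonal to it. It stays so, because later steps only subtract multiples of its own coefficients. Hence every letter that can follow $p_0$ lies in $C$. Such a letter is either $(\hat c,0)$ with $\|\hat c\|=1$, or $(c,f_{s+1})$. So it is nonzero, and two different such letters are never positive multiples of each other. We conclude:
\begin{quote}
$(*)$ If $z$ can follow $p_0$, some linear functional vanishes on the letters of $p_0$ and is positive on $z$. If $z'\ne z$ can also follow $p_0$, the functional can be chosen negative on $z'$.
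\end{quote}

Let $\mathcal P$ be the finite set of all prefixes belonging to the given nodes, and fix $p\in\mathcal P$. By $(*)$, there is a linear functional $\ell_0$ with $D_p\ell_0=(0,\ldots,0,1)$. For each $p'\in\mathcal P$ that does not begin with $p$, apply $(*)$ to the longest common prefix of $p$ and $p'$. This gives a linear $\ell_{p'}$ with $D_p\ell_{p'}>0$ and $D_{p'}\ell_{p'}\le0$ in the lexicographic order. Define
\[
\psi_p=\max\Big\{0,\ \min\big\{\ell_0,\ \min_{p'}\ell_{p'}\big\}\Big\}.
\]
Then $0<D_p\psi_p\le(0,\ldots,0,1)$, so $\psi_p[p]>0$. Also $\psi_p[p']=0$ whenever $p'\in\mathcal P$ does not begin with $p$.

If we order $\mathcal P$ by length, the matrix $(\psi_p[p'])$ is therefore triangular with positive diagonal. So a linear combination $\psi$ of the $\psi_p$ takes any prescribed values $\psi[p]$ on $\mathcal P$. When these values are constant on each node, averaging $\psi$ over $G$ preserves them.
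\end{proof}

\section{Curve selection and factorization}\label{app:general}

\begin{lemma}\label{lem:curve}
Let $\mathcal F$ be a family of semilinear subsets of $\RR^n$ whose finite intersections are all nonempty. Then there is a curve, with exponents in $[-n,n]$, that lies in each $S\in\mathcal F$ for all small $\eps>0$. The threshold for $\eps$ may depend on $S$.
\end{lemma}
\begin{proof}
Extend $\mathcal F$ to an ultrafilter. Every affine function $h$ has a constant sign $\sigma(h)\in\{-1,0,1\}$ on some member of the ultrafilter, and this sign is unique. We have $\sigma(-h)=-\sigma(h)$. The set $Q=\{h:\sigma(h)\ge0\}$ is a convex cone in the space $H_0$ of affine functions.

We construct linear functionals $\mu_i$ on $H_0$, and subspaces $H_i=H_{i-1}\cap\ker\mu_i$. If $H_{i-1}\not\subseteq Q$, then the proper convex cone $Q\cap H_{i-1}$ lies in a half-space $\{\mu_i\ge0\}$, with $\mu_i$ nonzero on $H_{i-1}$. For $h\in H_{i-1}$, the inequality $\mu_i(h)<0$ then implies $\sigma(h)=-1$. By symmetry, $\mu_i(h)>0$ implies $\sigma(h)=1$. After $N\le n+1$ steps we reach $H_N\subseteq Q$, and then $\sigma=0$ on $H_N$. Thus $\sigma(h)$ is the lexicographic sign of $(\mu_1(h),\ldots,\mu_N(h))$.

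Let $i_0$ be the first index with $\mu_{i_0}(1)\ne0$. This value is positive, and we rescale it to $1$. Subtract multiples of $\mu_{i_0}$ from the later functionals so that they vanish on $1$. Lexicographic signs are unchanged. The linear functional $h\mapsto\sum_i\eps^{i-i_0}\mu_i(h)$ now sends $1$ to $1$. It is therefore evaluation at a point $x(\eps)$, and $x$ is a curve with exponents in $[-n,n]$. Along this curve, every $h$ has sign $\sigma(h)$.

Membership in $S\in\mathcal F$ is determined by the signs of finitely many affine functions. The set on which these functions have the signs given by $\sigma$ belongs to the ultrafilter. So it meets $S$, and hence it is contained in $S$. It contains $x(\eps)$ for small $\eps$.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $K$ be a nonempty finite union of closed polyhedral cones, and let $E,h$ be conic maps. Suppose that $E(x)=E(x')$ implies $h(x)=h(x')$ for $x,x'\in K$. Then $h=\rho\circ E$ on $K$, for some CPwL map $\rho$ defined on the whole target space of $E$.
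\end{lemma}
\begin{proof}
We may assume that $h$ is scalar. Cover $K\times K$ by finitely many polyhedral subcones on which both $|h(x)-h(x')|$ and $\|E(x)-E(x')\|_1$ are linear. Each cone has finitely many generators. On each generator, the first function vanishes if the second does. Hence for some constant $C$,
\[
|h(x)-h(x')|\le C\|E(x)-E(x')\|_1\qquad(x,x'\in K).
\]
Define $\rho(z)=\inf_{x\in K}\{h(x)+C\|z-E(x)\|_1\}$. The inequality gives $\rho\circ E=h$ on $K$. With $x'=0$, it also gives $\rho(z)\ge-C\|z\|_1$.

Cover $K$ by finitely many polyhedral subcones on which $E$ and $h$ are linear. The infimum over one of them is the finite value of a linear program. As a function of $z$, its epigraph is a projection of a polyhedron, so it is CPwL. Finally, $\rho$ is the minimum of these finitely many functions.
\end{proof}

\section{Proofs for wreath products}\label{app:wreath}

\begin{proof}[Proof of Lemma~\ref{lem:fibre}]
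Write $M$ for the common masses, and $\mathcal T$ for the common set of visited nodes. We will shorten the words in a way determined by $M$, and then share each mass equally among the words that still visit its node.

\emph{Shortening the words.} The \emph{stem} of a word is its shortest prefix containing all $r$ old letters. It is empty if $r=0$. Call a node \emph{outer} if it contains all $r$ old letters and ends in a new letter. The nodes that a word visits beyond its stem are exactly its outer nodes. A \emph{leaf} is an outer node of $\mathcal T$ that no other node of $\mathcal T$ extends.

For each leaf, choose one index $j$ such that the word of $v_j$ visits it. That word ends at the leaf, and we keep it. Cut all other words down to their stems. Let $p_1,\ldots,p_m$ be the resulting sequences, and let $n(P)$ be the number of them that visit $P$. If $P$ is not outer, the number of its visitors has not changed. If $P\in\mathcal T$ is outer, it is a leaf or extends to one. So $n(P)\ge1$ for all $P\in\mathcal T$.

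The multiset of orbits $Gp_1,\ldots,Gp_m$ is determined by $M$ and $m$. Indeed, let $S$ be the orbit of a stem. The number of words with stem in $S$ is $M(S)/b_r$ if $r\ge1$, and is $m$ if $r=0$. Among the corresponding orbits $Gp_j$, each leaf extending $S$ occurs once, and the others equal $S$. The same construction for $v'$ therefore gives sequences $p'_j$ with the same multiset of orbits, and hence with the same numbers $n(P)$.

\emph{Sharing the masses.} Fix $j$. Let $v_j$ have the word $(z_1,\ldots,z_L)$, with weights $\alpha_l$ and nodes $P_l$. Let $L'\le L$ be the length of $p_j$. Put
\[
\beta_l=\frac{M(P_l)}{n(P_l)}\quad(l\le L'),\qquad \beta_l=0\quad(l>L').
\]
If $z_l$ is the $q$-th old letter, then $P_l$ is not outer, and every visitor has weight $b_q$ there. So $\beta_l=b_q$. It follows that
\[
\sum_l\beta_lz_l=(w_j,b)
\]
for some curve $w_j$ in $V$. Define $w'$ from $v'$ in the same way. If $p'_{j'}=gp_j$, then $w'_{j'}=gw_j$. Hence $w$ and $w'$ are related by an element of $G\wr S_m$.

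\emph{The segments.} Since weights are positive, the order of a mass is the least order of the weights contributing to it. Every word that visits $P_{l+1}$ also visits $P_l$, with a weight of smaller order. Thus $\beta_1,\ldots,\beta_{L'}$ are positive and have strictly increasing orders.

Given $\psi$, for small $\eps$ both $(\alpha_l)$ and $(\beta_l)$ satisfy the inequalities in Theorem~\ref{thm:one}(a). So do all their convex combinations. Summing over $j$, we obtain, simultaneously for all $s\in[0,1]$,
\[
\sum_j\psi\big((1-s)v_j+sw_j,\,b\big)
=\sum_{P\in\mathcal T}\psi[P]\Big((1-s)M(P)+s\,n(P)\frac{M(P)}{n(P)}\Big)
=\sum_{P\in\mathcal T}\psi[P]M(P).
\]
This does not depend on $s$. The same calculation applies to $v'$ and $w'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
A polynomial curve with $v(0)\in\Omega$ stays in a compact subset of $\Omega$ for small $\eps$. So necessity follows as in (i)$\Rightarrow$(ii).

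For sufficiency, enclose the given compact set in a set $D$ with $D\subseteq\operatorname{int}D'$ and $D'\subseteq\Omega$, where $D$ and $D'$ are invariant finite unions of compact polytopes. We follow the proof of Theorem~\ref{thm:main}, with three changes.

First, in (ii)$\Rightarrow$(iii), intersect every $Z(y,A)$ with $D'$. The selected curve is then bounded, so it is polynomial with $v(0)\in D'$, and the hypothesis applies to it. We obtain (iii) at all points of $D'$. This gives \eqref{eq:segment} for segments in $D'\times\{1\}$.

Second, in (iii)$\Rightarrow$(i), intersect every $B(y)$ with $D\times D\times\{1\}$. The selected curves $v,v'$ are polynomial, and $\Y$ consists of polynomials and contains $1$. In the proof of Lemma~\ref{lem:fibre}, the first letter of $v_j$ is therefore $(v_j(0),f_1)$. We have $\beta_1=1$, and all later $\beta_l$ vanish at $\eps=0$. Hence $w(0)=v(0)\in D$, and likewise $w'(0)=v'(0)\in D$. Both segments thus lie in $D'$ for small $\eps$, and we reach the same contradiction. So there is an encoder $y$ of depth $T$ such that $(v_1,y(v))$ determines $F(v)_1$ on $D$.

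Third, apply Lemma~\ref{lem:factor} on $K=\{(\lambda v,\lambda):v\in D,\ \lambda\ge0\}$. Its hypothesis holds by homogeneity, since $y_0=\lambda$ and the only point of $K$ with $\lambda=0$ is the origin. As $D$ is invariant, averaging over $G$ and exchanging entries work as before. The result is a member of $\N_T$ that agrees with $F$ on $D$.
\end{proof}

\end{document}
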